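# Multi-Attribute Utility Preference Robust Optimization: Sharp First- and Second-Order Error Bounds for Piecewise Linear Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a maximin utility preference robust optimization (UPRO) model whose ambiguity set consists of monotone, Lipschitz, multivariate risk-averse utility functions satisfying finitely many integral inequalities. For two attributes, Wu, Zhang, Wang and Xu bounded the error of a piecewise linear approximation (PLA) of this model by a multiple of the mesh size $\beta$. They left the case of more attributes open. We prove a first-order bound for any number of attributes, with optimal constants and an explicit condition on the mesh. We then show that the same scheme, on arbitrary rectangular grids, has error $O(\beta^2)$ when the rewards and lotteries have densities of bounded variation. A fixed family of discrete lotteries with outcomes on the grid is also allowed. The utility functions need be neither smooth nor concave. Intermediate regularity gives the orders $\beta^{1+s}$, $0<s<1$. Examples in every dimension attain the first- and second-order bounds exactly and show that each intermediate order is optimal.

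**Keywords:** multi-attribute UPRO, piecewise linear approximation, error bounds, shape-preserving approximation

## 1 Introduction

A decision maker (DM) who maximizes expected utility can rarely specify the utility function completely. In utility preference robust optimization (UPRO), each decision is therefore evaluated by the least favourable utility function consistent with what is known. Maccheroni [9] axiomatizes this criterion. Armbruster and Delage [1] and Hu and Mehrotra [6] develop it into optimization models.

When the utility functions need not be concave, a standard way to make the model finite-dimensional is piecewise linear approximation (PLA). Guo, Xu and Zhang [5] derive error bounds for PLA with one attribute. Hu et al. [7] treat additive multi-attribute utilities in a distributional model. Wei, Liu and Xu [16, Proposition 5.1] recently sharpened the interpolation estimate for a univariate monotone Lipschitz utility. Their estimate is of first order. Second-order rates follow from classical interpolation theory if the utility is twice continuously differentiable, as in Plückebaum and Weber [12], but a worst-case utility usually has kinks.

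The work closest to ours is Wu, Zhang, Wang and Xu [17], who consider non-additive utilities. For two attributes and all sufficiently fine grids, their Theorem 5.2 bounds the gap between the true and approximate optimal values by

$$
|\vartheta_N-\vartheta|\le L\beta\Big(3+\frac1{\hat\alpha}\Big(\sum_{l=1}^M\|\mu_l\|^2\Big)^{1/2}\Big). \tag{1.1}
$$

Here $L$ is the Lipschitz modulus, $\beta$ is the sum of the mesh sizes, the signed measures $\mu_l$ define the ambiguity set, and $\hat\alpha$ is smaller than a Slater constant $\alpha$. The bound is printed in [17] with $|\mu_l(T)|$, where $T$ is the domain, in place of the total variation $\|\mu_l\|$. Remark 5.1 shows that the printed form can fail, so we compare with (1.1). The extension to more attributes is left open in [17, Remark 5.1(iv)].

We keep the scheme of [17] and improve its analysis in three ways.

First, for any number of attributes we prove

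$$
0\le\vartheta_N-\vartheta\le\frac{L\beta}{4}\Big(1+\frac1\alpha\max_l\|\mu_l\|\Big) \tag{1.2}
$$

whenever $L\beta\max_l\|\mu_l\|\le4\alpha$. Compared with (1.1), the first term is divided by $12$ and the second by at least $4$, and the number of constraints no longer enters. Multivariate risk aversion is not needed for this bound.

Second, and principally, we improve the order. If the reward distributions have variation at most $V$, and the measures $\mu_l$ have variation at most $V'$, in the sense of Definition 3.2, then

$$
0\le\vartheta_N-\vartheta\le\frac{L\beta^2}{16}\Big(V+\frac{V'}\alpha\Big) \tag{1.3}
$$

whenever $L\beta^2V'\le16\alpha$. With $m$ attributes, accuracy $\epsilon$ is thus guaranteed by $O(\epsilon^{-m/2})$ gridpoints instead of $O(\epsilon^{-m})$. Interpolation at the gridpoints is not accurate enough to prove this uniformly over the ambiguity set. We first smooth the utility by a differential equation fitted to the grid, and then interpolate.

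Third, we show that these results are sharp. The bounds from which (1.2) and (1.3) follow hold with equality in explicit examples, including their Slater terms.

Several ingredients have precedents. With one attribute, the derivative of the utility can be viewed as a control. Higher-order accuracy of piecewise constant controls is known from Doitchinov and Veliov [4] and Veliov [15], and we do not claim the second order as new in that case. Averaging before interpolating, in order to retain an inequality, is used for finite elements by Chen and Nochetto [2] and Nochetto and Salgado [10]. Our choice of a variable diffusion coefficient is inspired by the resolvent construction of Cox, Hobson and Obłój [3]. Restoring feasibility by mixing with a Slater point goes back to Robinson [14].

Section 2 states the model and Section 3 develops the approximation tools. Section 4 gives the error bounds, Section 5 establishes their sharpness, and Section 6 concludes. Proofs are collected in the appendix.

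## 2 The multi-attribute UPRO model

Let $T=\prod_{j=1}^m[a_j,b_j]$ with $a_j<b_j$, and let $e_1,\dots,e_m$ be the coordinate vectors. A decision $z\in Z$ yields a random reward $f(z,\xi)$, whose law we denote by $\nu_z$.

**Assumption 2.1.** $Z$ is a nonempty compact subset of a Euclidean space. The function $f$ takes values in $T$, is continuous in $z$, and is measurable in $\xi$.

This assumption is in force throughout. A *measure* means a finite signed Borel measure on $T$, extended by zero to $\mathbb R^m$. We write $\mu=\mu^+-\mu^-$, $\|\mu\|=|\mu|(\mathbb R^m)$ and $\langle u,\mu\rangle=\int u\,d\mu$.

Let $\mathscr U^{\rm mon}$ be the set of functions $u:T\to\mathbb R$ with $u(a)=0$, $u(b)=1$ and

$$
0\le u(x+se_j)-u(x)\le Ls\qquad(s\ge0,\ j=1,\dots,m). \tag{2.1}
$$

Let $\mathscr U^{\rm con}$ consist of those which also have the *conservative property*

$$
u(x+se_i+te_j)+u(x)\le u(x+se_i)+u(x+te_j)\qquad(s,t\ge0,\ i\ne j). \tag{2.2}
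$$

Both conditions are imposed whenever all arguments lie in $T$. Property (2.2) expresses multivariate risk aversion in the sense of Richard [13] for each pair of attributes. The error bounds of [17] concern $\mathscr U^{\rm con}$ with $m=2$, while the programs proposed there for $m\ge3$ use $\mathscr U^{\rm mon}$. We write $\mathscr U$ for either class.

**Definition 2.1.** Given measures $\mu_l$ and numbers $c_l$, the ambiguity set is

$$
\mathcal U:=\{u\in\mathscr U:\langle u,\mu_l\rangle\le c_l,\ l=1,\dots,M\}.
$$

We assume that it is nonempty. In the notation of [17], $\mu_l=d\psi_l$. A preference for lottery $A$ over lottery $B$ corresponds to $\mu_l={\rm Law}(B)-{\rm Law}(A)$ and $c_l=0$. The UPRO problem is

$$
\vartheta:=\max_{z\in Z}v(z),\qquad v(z):=\min_{u\in\mathcal U}\langle u,\nu_z\rangle. \tag{2.3}
$$

The set $\mathcal U$ is convex and compact in $C(T)$, and $|v(z)-v(z')|\le L\,\mathbb E\|f(z,\xi)-f(z',\xi)\|_1$. Hence both extrema are attained.

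## 3 Piecewise linear approximation of UPRO

### 3.1 Interpolation at the gridpoints

Let $\mathcal X_j\subset[a_j,b_j]$ be a finite set containing both endpoints. Let $\beta_j$ be its largest gap, and put $\beta:=\sum_j\beta_j$.

Suppose $y$ lies between consecutive points $y^-<y^+$ of $\mathcal X_j$. Its *local coordinate* is $t=(y-y^-)/(y^+-y^-)$. For $r\in(0,1)$, set $\pi_j(y,r)=y^+$ if $r\le t$, and $\pi_j(y,r)=y^-$ otherwise. With $r,r_1,\dots,r_m$ independent and uniform on $(0,1)$, define

$$
\Pi u(x):=\mathbb E\,u\big(\pi_1(x_1,r),\dots,\pi_m(x_m,r)\big),\qquad
Bu(x):=\mathbb E\,u\big(\pi_1(x_1,r_1),\dots,\pi_m(x_m,r_m)\big).
$$

On each cell, $\Pi u$ is the Lovász extension [8] of the vertex values. It is affine on each of the $m!$ simplices obtained by ordering the local coordinates. For $m=2$ this is the Type-1 PLA of [17], and for $m=3$ it is the six-simplex PLA used there. The multilinear interpolant $Bu$ is needed only in the analysis.

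**Definition 3.1.** Let $\mathscr U_N:=\{u\in\mathscr U:\Pi u=u\}$ and $\mathcal U_N:=\mathcal U\cap\mathscr U_N$. When $\mathcal U_N\ne\emptyset$, define $v_N$ and $\vartheta_N$ by (2.3) with $\mathcal U_N$ in place of $\mathcal U$.

The following estimate is a multi-attribute version of the one in [16, Proposition 5.1].

**Proposition 3.1.** *If $u\in\mathscr U$, then $\Pi u\in\mathscr U_N$, and for every measure $\mu$,*

$$
|\langle\Pi u-u,\mu\rangle|\le\varepsilon_1(\mu):=\frac L4\sum_{j=1}^m\beta_j\,|\mu|(\{x:x_j\notin\mathcal X_j\}). \tag{3.1}
$$

The order in (3.1) does not improve for the uniform distribution. Take $T=[0,1]$, $L=2$ and an equally spaced grid. Let $u$ have slope $0$ on the left half of every cell and slope $2$ on the right half. Then $\int_0^1(\Pi u-u)=\beta/4$. A second-order bound therefore requires a different element of $\mathscr U_N$.

### 3.2 Regularity of the distributions

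To accommodate discrete lotteries, we choose sets of *anchors* $\mathcal S_j$ with $\{a_j,b_j\}\subset\mathcal S_j\subset\mathcal X_j$. Our approximation will be exact on $\mathcal S:=\prod_j\mathcal S_j$. The anchors enter only the analysis and do not change $\mathcal U_N$. Typically they are the endpoints and the coordinates of the outcomes of the discrete lotteries, and they stay fixed as the grid is refined.

Let $\mathcal I_j$ be the family of open intervals between consecutive anchors in $\mathcal S_j$. For $I\in\mathcal I_j$, let $\mu_{j,I}$ be the restriction of $\mu$ to $\{x:x_j\in I\}$. Let $\tau_{j,s}$ translate a measure by $se_j$.

**Definition 3.2.** The *modulus* and the *variation* of $\mu$ in direction $j$ are

$$
\omega_j(\mu,\delta):=\sum_{I\in\mathcal I_j}\sup_{0\le s\le\delta}\|\tau_{j,s}\mu_{j,I}-\mu_{j,I}\|,\qquad
V_j(\mu):=\sup_{\delta>0}\frac{\omega_j(\mu,\delta)}\delta\in[0,\infty].
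$$

Both are subadditive in $\mu$. Taking positive or negative parts is a contraction in total variation, so $\omega_j(\mu^\pm,\delta)\le\omega_j(\mu,\delta)$. Appendix A.2 shows that

$$
\omega_j(\mu,\delta)\le\#\mathcal S_j\cdot\sup_{0\le s\le\delta}\|\tau_{j,s}\mu-\mu\|. \tag{3.2}
$$

**Example 3.1.**

(a) Mass on $\mathcal S$ contributes nothing to $\omega_j$ or $V_j$.

(b) If $\mu$ has a density $p$, then $\omega_j(\mu,\delta)\to0$ as $\delta\to0$. If $p\in BV(\mathbb R^m)$, then $V_j(\mu)\le\#\mathcal S_j\,\|\partial_jp\|$, where $\partial_jp$ is the distributional derivative. This covers every density that is Lipschitz on $T$, and uniform distributions on convex bodies.

(c) Consider a portfolio with rewards $f_j(z,\xi)=\sum_kz_k\xi_{jk}$, where $z$ lies in the unit simplex and the matrix $\xi$ has a density $p$ of bounded variation. Adding $s$ to every entry of row $j$ translates $f$ by $se_j$. Hence $V_j(\nu_z)\le\#\mathcal S_j\sum_k\|\partial_{jk}p\|$, uniformly in $z$.

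### 3.3 A shape-preserving approximation of second order

In one variable, we construct an approximation whose error is the derivative of a function of second-order size.

**Lemma 3.1.** *Consider a grid on $[c,d]$ with gaps at most $\bar h$, and let $\Phi>\bar h^2/8$. There are bounded linear operators $A:C[c,d]\to C[c,d]$ and $H:C[c,d]\to C^1[c,d]$ with the following properties.*

*(i) $Au$ is piecewise linear on the grid and agrees with $u$ at $c$ and $d$. The operator $A$ fixes affine functions, maps nonnegative functions to nonnegative functions, and maps nondecreasing functions to nondecreasing functions.*

*(ii) $Au-u=(Hu)'$.*

*(iii) If $u$ is nondecreasing and $L$-Lipschitz, then $0\le Hu\le L\Phi$ and $|Au-u|\le L\sqrt\Phi$.*

Applying $A$ in each variable gives a piecewise multilinear function. To pass to a piecewise linear one, we use either the conservative property or a regular grid.

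**Assumption 3.1.** One of the following holds.

- **(C)** $\mathscr U=\mathscr U^{\rm con}$, and the grid is arbitrary. In this case put $\mu^\flat:=\mu^-$.
- **(E)** $\mathscr U=\mathscr U^{\rm mon}$, and each $\mathcal X_j$ is equally spaced between any two consecutive anchors. In this case put $\mu^\flat:=\mu$.

Below, sums over $i\ne j$ run over ordered pairs.

**Lemma 3.2.** *Under Assumption 3.1, for every $w\in\mathscr U$ and every measure $\mu$,*

$$
\langle\Pi w-Bw,\mu\rangle\le\frac L{16}\sum_{i\ne j}\beta_i\,\omega_j(\mu^\flat,\beta_j).
$$

Define

$$
\varepsilon_2(\mu):=\frac L{16}\Big(\sum_j\beta_j^2V_j(\mu)+\sum_{i\ne j}\beta_i\beta_jV_j(\mu^\flat)\Big),\qquad
\varepsilon_3(\mu):=\frac{L\beta}2\sum_j\omega_j(\mu,\beta_j).
$$

In particular,

$$
\varepsilon_1(\mu)\le\frac{L\beta}4\|\mu\|,\qquad
\varepsilon_2(\mu)\le\frac{L\beta^2}{16}\max_jV_j(\mu). \tag{3.3}
$$

**Proposition 3.2.** *Under Assumption 3.1, for every $u\in\mathscr U$ there is a $u_N\in\mathscr U_N$ such that*

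$$
\langle u_N-u,\mu\rangle\le\min\{\varepsilon_2(\mu),\varepsilon_3(\mu)\}\quad\text{for all measures }\mu.
$$

The same $u_N$ works for all measures. It therefore controls the objective and all the constraints at once.

**Remark 3.1.** For $m=2$, [17] also considers the Type-2 PLA, which uses the other diagonal of each cell. The results of Sections 3 and 4 hold for it with $\mu^\flat:=\mu$, apart from Corollary 4.1(iv). See the end of Appendix A.4.

## 4 Error bounds for the PLA

Fix any $u^0\in\mathcal U$, with slacks $\alpha_l:=c_l-\langle u^0,\mu_l\rangle\ge0$. For $k=1,2,3$, put

$$
\theta_k:=\inf\{\theta\ge0:\varepsilon_k(\mu_l)\le\theta\alpha_l\text{ for all }l\},\qquad\inf\emptyset:=\infty.
$$

A constraint with $\varepsilon_k(\mu_l)=0$ needs no slack. **In this section, Assumption 3.1 is imposed only for $k=2,3$.**

### 4.1 Error bound on the ambiguity set

For a family $\mathscr G=-\mathscr G$ of measures, let $d_{\mathscr G}(u,u'):=\sup_{\mu\in\mathscr G}\langle u-u',\mu\rangle$. Let $\mathbb H_{\mathscr G}$ be the associated Hausdorff distance.

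**Theorem 4.1 (Ambiguity set).** *Let $m\ge1$, $k\in\{1,2,3\}$ and $\theta_k\le1$. Then $\mathcal U_N\ne\emptyset$, and*

$$
\mathbb H_{\mathscr G}(\mathcal U,\mathcal U_N)\le\sup_{\mu\in\mathscr G}\varepsilon_k(\mu)+\theta_k\sup_{u\in\mathcal U}d_{\mathscr G}(u,u^0).
$$

For $\mathscr G=\{\pm\delta_x:x\in T\}$, this bounds the Hausdorff distance in the uniform norm by $L\beta/4+\theta_1$.

For $m=2$, the Kolmogorov pseudo-metric of [17] is generated by the measures $\pm(\delta_{(x_1,x_2)}-\delta_{(x_1,a_2)}-\delta_{(a_1,x_2)})$. The bracketed measure takes values in $[-1,0]$ on $\mathscr U^{\rm con}$, so the bound is $L\beta/2+\theta_1$. The corresponding first term in [17, Theorem 5.1(ii)] is $2L\beta$.

### 4.2 Error bound on the optimal value and the optimal solution

Let $Z^*$ and $Z_N^*$ be the sets of maximizers of $v$ and $v_N$. Define

$$
\Lambda(\rho):=\inf\{\vartheta-v(z):z\in Z,\ {\rm dist}(z,Z^*)\ge\rho\},\qquad
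\Lambda^{-1}(\eta):=\sup\{\rho\ge0:\Lambda(\rho)\le\eta\}.
$$

**Theorem 4.2 (Optimal value and optimal solutions).** *Let $m\ge1$, $k\in\{1,2,3\}$ and $\theta_k\le1$. Put*

$$
\eta_k(z):=\varepsilon_k(\nu_z)+\theta_k\big(\langle u^0,\nu_z\rangle-v(z)\big)\ \le\ \varepsilon_k(\nu_z)+\theta_k.
$$

*(i) For all $z\in Z$, we have $0\le v_N(z)-v(z)\le\eta_k(z)$. For all $z_N\in Z_N^*$,*

$$
v(z_N)\le\vartheta\le\vartheta_N\le v(z_N)+\eta_k(z_N). \tag{4.1}
$$

*(ii) Every $z_N\in Z_N^*$ satisfies ${\rm dist}(z_N,Z^*)\le\Lambda^{-1}(\eta_k(z_N))$.*

**Corollary 4.1.** *Let $\alpha>0$. Suppose that, for each $l$, either $\alpha_l\ge\alpha$ or $\mu_l$ is concentrated on $\mathcal S$. For (ii)–(iv), suppose also that Assumption 3.1 holds.*

*(i) If $L\beta\max_l\|\mu_l\|\le4\alpha$, then (1.2) holds.*

*(ii) If $V_j(\nu_z)\le V$ and $V_j(\mu_l)\le V'$ for all $j,z,l$, and $L\beta^2V'\le16\alpha$, then (1.3) holds.*

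*(iii) Let $0<s<1$. If $\omega_j(\nu_z,\delta)\le C\delta^s$ and $\omega_j(\mu_l,\delta)\le C\delta^s$ for all $j,z,l,\delta$, and $mCL\beta^{1+s}\le2\alpha$, then*

$$
0\le\vartheta_N-\vartheta\le\tfrac12mCL\beta^{1+s}(1+1/\alpha).
$$

*(iv) In case (C), if every $\mu_l$ is concentrated on $\mathcal S$, then for every $z_N\in Z_N^*$,*

$$
0\le\vartheta_N-\vartheta\le\frac L{16}\sum_j\beta_j^2V_j(\nu_{z_N}).
$$

*This last bound requires neither Slater's condition nor a fine mesh.*

**Remark 4.1.**

(i) Slater's condition in [17] says that $\alpha_l\ge\alpha$ for every $l$. It therefore implies the first hypothesis of the corollary.

(ii) By (4.1), regularity of the reward is needed at only one optimal solution of the approximate problem.

(iii) Suppose $\Lambda(\rho)\ge c\rho^2$ for some $c>0$. In the setting of Corollary 4.1(ii), the optimal solutions converge at rate $O(\beta)$. A first-order value bound gives only $O(\sqrt\beta)$.

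(iv) The difference of two members of $\mathscr U$ is $L$-Lipschitz for $\|\cdot\|_1$. The proof of Theorem 4.2 therefore allows $\varepsilon_k(\nu_z)$ to be replaced by $\varepsilon_k(\nu)+LW_1(\nu,\nu_z)$ for any probability measure $\nu$ on $T$. Here $W_1$ is the Wasserstein distance for $\|\cdot\|_1$. This applies to sample approximations of a regular law.

## 5 Sharpness of the error bounds

In the first two examples, $m\ge1$ is arbitrary, $\mathscr U=\mathscr U^{\rm con}$, and $Z$ is a singleton.

### 5.1 The objective term

Let $T=[0,1]^m$, $L=2/m$ and $\mathcal S_j=\{0,1\}$. Divide axis $j$ into an odd number $1/\beta_j$ of equal intervals. Define $\mathcal U$ by

$$
u(x)\ge\frac1m\sum_jx_j\qquad\text{for all }x\in\{0,1\}^m. \tag{5.1}
$$

Each inequality compares a sure outcome with a lottery between the best and worst outcomes. Here $\theta_1=\theta_2=\theta_3=0$.

For $s\in[0,1]$, let the reward law $\nu^s$ have independent coordinates, symmetric about $1/2$, with $\nu^s(|2x_j-1|\le\delta)=\delta^s$ for $0<\delta\le1$. Thus $\nu^0$ is a point mass and $\nu^1$ is uniform.

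**Proposition 5.1.** *In this example, $\omega_j(\nu^s,\delta)=2\min\{\delta,1\}^s$ for $\delta>0$, and*

$$
\vartheta_N-\vartheta=\frac{L}{4(1+s)}\sum_j\beta_j^{1+s}.
$$

*The error equals $\varepsilon_1(\nu^0)$ for $s=0$ and $\varepsilon_2(\nu^1)$ for $s=1$. Hence the constant $1/4$ in (1.2), the constant $1/16$ in Corollary 4.1(iv), and all the exponents in Corollary 4.1 are optimal.*

### 5.2 The Slater term

Let $T=[0,3]^m$, $L=1$ and $\mathcal S_j=\{0,1,2,3\}$. Use the spacing $h=1/n$ on every axis, with $n$ odd. Let the reward be the sure outcome $2e_1$. Write $\varphi(y):=u(ye_1)$ and

$$
\Gamma_1(u):=2\varphi(\tfrac12)-\varphi(1)+\tfrac12,\qquad
\Gamma_2(u):=\int_0^1\varphi(y)\,dy-\tfrac12\varphi(1)+\tfrac18.
$$

Fix $k\in\{1,2\}$ and $\alpha>0$. Define $\mathcal U$ by the single constraint

$$
\Gamma_k(u)-\alpha\,(2\varphi(2)-1)\le0, \tag{5.2}
$$

and take $u^0(x):=\min\{(x_1-\frac12)_+,1\}$.

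**Proposition 5.2.** *The slack of $u^0$ is $\alpha$. For $k=1$ we have $\theta_1=h/(2\alpha)$, and for $k=2$ we have $\theta_2=h^2/(8\alpha)$. In both cases, $\mathcal U_N\ne\emptyset$ if and only if $\theta_k\le1$, and then*

$$
\vartheta_N-\vartheta=\eta_k=\theta_k/2.
$$

Thus neither the Slater term of Theorem 4.2 nor the threshold $\theta_k\le1$ can be improved.

**Remark 5.1.** Since $u(b)=1$ and $u(a)=0$, adding multiples of $\delta_b$ and $\delta_a$ puts (5.2) in the form $\langle u,\mu_1\rangle\le0$ with $\mu_1(T)=0$. Up to scaling, it is then a comparison of two lotteries. For $m=2$, the bound as printed in [17, Theorem 5.2] would give $\vartheta_N-\vartheta\le6h$. For $k=1$ and all large odd $n$, the true error is $h/(4\alpha)$, which is larger if $\alpha<1/24$. This is why (1.1) is stated with total variations.

### 5.3 Other approximation spaces

Spline approximation is suggested as an alternative in [17, Remark 5.1(ii)]. For $\mathscr U^{\rm mon}$, a standard argument from the theory of widths [11] shows that no linear space approximates the ambiguity set to a better order.

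**Proposition 5.3.** *Let $T=[0,1]^m$, $L=2/m$, $\mathcal S_j=\{0,1\}$ and $\mathscr G=\{\mu:\max_jV_j(\mu)\le2\}$. For every linear space $E\subset C(T)$ of dimension less than $n^m$,*

$$
\sup_{u\in\mathscr U^{\rm mon}}\ \inf_{u'\in E}d_{\mathscr G}(u,u')\ge\frac1{2m(m+1)n^2}.
$$

By Theorem 4.1 with $M=0$, the PLA on a uniform grid of $(n+1)^m$ points has error at most $m/(4n^2)$ in this pseudo-metric.

## 6 Concluding remarks

For any number of attributes, the worst-case accuracy of the PLA is governed by the regularity of the distributions. It is of first order for general data and of second order for densities of bounded variation, although the utilities are only Lipschitz.

Some questions remain. For $\mathscr U^{\rm mon}$, our second-order result needs equal spacing between anchors, and we do not know whether this is necessary. We do not claim that the constant in $\varepsilon_3$ or the coefficient of the cross terms in $\varepsilon_2$ is optimal. Finally, we have not treated the Kantorovich pseudo-metric of [17, Theorem 5.1(i)], which is not used there to bound optimal values or solutions.

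## Appendix A Proofs

### A.1 Proof of Proposition 3.1

Each $\pi_j(\cdot,r)$ is nondecreasing and fixes the gridpoints. Composing $u$ with these maps therefore preserves normalization, monotonicity and (2.2). Taking expectations preserves them too. Since $\mathbb E\,\pi_j(y,r)=y$,

$$
\Pi u(x+se_j)-\Pi u(x)\le L\,\mathbb E[\pi_j(x_j+s,r)-\pi_j(x_j,r)]=Ls.
$$

As $\Pi^2=\Pi$, we conclude that $\Pi u\in\mathscr U_N$.

By (2.1),

$$
-L\sum_j\mathbb E(x_j-\pi_j(x_j,r))_+\le\Pi u(x)-u(x)\le L\sum_j\mathbb E(\pi_j(x_j,r)-x_j)_+.
$$

If $x_j$ has local coordinate $t$ in an interval of length $h$, both expectations with index $j$ equal $ht(1-t)$. This is at most $\beta_j/4$ and vanishes for $x_j\in\mathcal X_j$. Integrating against $|\mu|$ gives (3.1). ∎

### A.2 Proof of (3.2)

We use the following inequality several times. If a Borel function $G$ takes values in an interval of length $\ell$, then for every measure $\sigma$,

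$$
\Big|\int[G(x+se_j)-G(x)]\,d\sigma(x)\Big|\le\frac\ell2\,\|\tau_{j,s}\sigma-\sigma\|. \tag{A.1}
$$

Indeed, the integral equals $\int G\,d(\tau_{j,s}\sigma-\sigma)$, and we may subtract the midpoint of the interval from $G$.

Put $\rho=\|\tau_{j,s}\mu-\mu\|$. Apply (A.1) to $|\mu|$ and the indicator of a half-space. It shows that a half-open slab of width $s$ perpendicular to $e_j$ has $|\mu|$-mass at most $\rho/2$. The symmetric difference of $I$ and $I+s$ is covered by two half-open intervals of length $s$. Hence

$$
\|\tau_{j,s}\mu_{j,I}-\mu_{j,I}\|\le|\tau_{j,s}\mu-\mu|(\{x_j\in I+s\})+\rho.
$$

This is at most $2\rho$, but a more careful count gives $\rho$. Write $I=(c,d)$ and $\lambda=|\tau_{j,s}\mu-\mu|$, and suppose first that $s<d-c$. Since $\big||\tau_{j,s}\mu|-|\mu|\big|\le\lambda$, comparing the masses of half-spaces gives

$$
|\mu|(\{c<x_j\le c+s\})\le\lambda(\{x_j\le c+s\}),\qquad
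|\mu|(\{d-s\le x_j<d\})\le\lambda(\{x_j\ge d\}).
$$

The norm $\|\tau_{j,s}\mu_{j,I}-\mu_{j,I}\|$ is the sum of the two left sides and $\lambda(\{c+s<x_j<d\})$. It is therefore at most $\rho$. If $s\ge d-c$, the norm equals $2\|\mu_{j,I}\|$, which is at most $\rho$ by the slab estimate. Taking the supremum over $s\le\delta$ and summing over the $\#\mathcal S_j-1$ intervals proves (3.2). ∎

### A.3 Proof of Lemma 3.1

On each grid interval $[y^-,y^+]$, put

$$
q(y):=\tfrac12(y-y^-)(y^+-y),\qquad\phi(y):=\Phi-q(y).
$$

The function $\phi$ is continuous, and $0<\phi\le\Phi$. For $u\in C[c,d]$, consider

$$
g-\phi g''=u\ \text{ on }[c,d],\qquad g(c)=u(c),\quad g(d)=u(d). \tag{A.2}
$$

The following maximum principle holds: if $p\in C^2[c,d]$ is nonnegative at $c,d$ and $p-\phi p''\ge0$, then $p\ge0$. Otherwise, at a negative interior minimum we would have $p-\phi p''<0$.

In particular, the homogeneous version of (A.2) has only the zero solution. This linear boundary value problem therefore has a unique solution $g=:Ru\in C^2[c,d]$. The operator $R$ is linear, preserves nonnegativity and fixes affine functions. Thus $\|Ru\|_\infty\le\|u\|_\infty$, and (A.2) shows that $R$ is bounded into $C^2[c,d]$. Define $A:=\Pi R$.

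*Part (i).* It remains only to show that $R$ preserves monotonicity. Let $u$ be nondecreasing, and suppose $(y_0,y_1)$ is a component of $\{y\in(c,d):g'(y)<0\}$.

If $y_0=c$, then $(g-u)(y_0)=0$. If $y_0>c$, then $g'(y_0)=0$ and $g''(y_0)\le0$, so $(g-u)(y_0)\le0$ by (A.2). In the same way, $(g-u)(y_1)\ge0$. But $g-u$ is strictly decreasing on $[y_0,y_1]$, a contradiction. Hence $g'\ge0$.

*Part (ii).* For $y\in[y^-,y^+]$, write $s=y-y^-$, $s'=y^+-y$ and $h=s+s'$. Define

$$
Hu(y):=\phi(y)g'(y)+\frac{s'^2}{2h}\big(g(y)-g(y^-)\big)+\frac{s^2}{2h}\big(g(y^+)-g(y)\big). \tag{A.3}
$$

At a gridpoint, the formulas from both adjacent intervals give $\Phi g'$. Thus $Hu$ is continuous.

Inside an interval, $\phi'=(s-s')/2$ and $(s'^2-s^2)/(2h)=(s'-s)/2$. The terms containing $g'$ therefore cancel on differentiation, leaving

$$
(Hu)'=\phi g''-\frac{s'}h\big(g(y)-g(y^-)\big)+\frac sh\big(g(y^+)-g(y)\big)=(g-u)+(\Pi g-g)=Au-u.
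$$

The right side is continuous. Hence $Hu\in C^1[c,d]$, and $H$ is bounded.

*Part (iii).* Both $u$ and $Ly-u(y)$ are nondecreasing. By part (i), $0\le g'\le L$. Then (A.3) gives

$$
0\le Hu\le L\Big(\phi+\frac{s'^2s+s^2s'}{2h}\Big)=L(\phi+q)=L\Phi.
$$

By positivity and reproduction of affine functions, for each $y$ there is a random variable $Y\in[c,d]$ with mean $y$ such that $Au(y)=\mathbb E\,u(Y)$ for all continuous $u$.

Let $\psi(y)=y^2$. The function $p=\psi+2\Phi-R\psi$ has positive boundary values and satisfies $p-\phi p''=2\Phi-2\phi\ge0$. Thus $R\psi\le\psi+2\Phi$. Since $\Pi\psi=\psi+2q$, we obtain $A\psi\le\psi+4\Phi$, that is, ${\rm Var}\,Y\le4\Phi$. Finally, $\mathbb E(Y-y)_+=\mathbb E(y-Y)_+=\frac12\mathbb E|Y-y|$. Monotonicity and the Lipschitz property now give

$$
|Au(y)-u(y)|\le\frac L2\,\mathbb E|Y-y|\le L\sqrt\Phi.\qquad∎
$$

### A.4 Proof of Lemma 3.2

*Step 1: an identity on each cell.* Fix a cell and a point $x$ in it, with local coordinates $t_1,\dots,t_m$. Let $g:\{0,1\}^m\to\mathbb R$ give the vertex values of $w$. Let $\Delta_jg$ be the difference in the $j$th argument, viewed as a function of the other arguments.

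Take independent uniform variables $r,r',r_1,\dots,r_m$, and put

$$
X_j=\mathbf 1\{r\le t_j\},\quad X_j'=\mathbf 1\{r'\le t_j\},\quad Y_j=\mathbf 1\{r_j\le t_j\},\quad\chi(t)=\mathbf 1\{r\le t<r'\}.
$$

Then $\Pi w(x)=\mathbb Eg(X)$ and $Bw(x)=\mathbb Eg(Y)$. Changing one coordinate at a time gives

$$
\Pi w(x)-Bw(x)=\sum_j\mathbb E\big[(X_j-Y_j)\,\Delta_jg(X_{<j},Y_{>j})\big].
$$

In the $j$th term, we may replace $Y_j$ by $X_j'$. They have the same law, and each is independent of the other variables in that term. Next exchange $r$ and $r'$ on the event $r'\le t_j<r$. The term becomes

$$
\mathbb E\big[\chi(t_j)\big(\Delta_jg(X_{<j},Y_{>j})-\Delta_jg(X'_{<j},Y_{>j})\big)\big].
$$

When $r<r'$, we have $X_i-X_i'=\chi(t_i)$. A second telescoping therefore yields

$$
\Pi w-Bw=\sum_{i<j}C_{ij},\qquad C_{ij}(x):=\mathbb E\big[\chi(t_i)\chi(t_j)\,\Delta_i\Delta_jg(W^{ij})\big], \tag{A.4}
$$

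where $W^{ij}=(X_{<i},X'_{i+1},\dots,X'_{j-1},Y_{>j})$. The vector $W^{ij}$ depends on neither $t_i$ nor $t_j$.

The function $C_{ij}$ vanishes if $x_i\in\mathcal X_i$ or $x_j\in\mathcal X_j$. Any other coordinate that lies on the grid is rounded to itself. Hence $C_{ij}$ does not depend on which cell containing $x$ is chosen. Put $C_{ji}:=C_{ij}$ and $W^{ji}:=W^{ij}$, so that

$$
\Pi w-Bw=\frac12\sum_{i\ne j}C_{ij}. \tag{A.5}
$$

*Step 2: a difference in direction $j$.* Fix an ordered pair $(i,j)$ and all coordinates of $x$ except $x_j$. For $y\in\mathcal X_j$, let $d(y)$ be the increment of $w$ across the grid interval containing $x_i$. In this increment, the $j$th coordinate is $y$ and the remaining coordinates are rounded according to $W^{ij}$.

The random variable $d(y)$ does not depend on $x_j$, and $0\le d(y)\le L\beta_i$. For $x_j$ in a grid interval $[y^-,y^+]$,

$$
C_{ij}(x)=\mathbb E\big[\chi(t_i)\chi(t_j)\big(d(y^+)-d(y^-)\big)\big],\qquad\mathbb E\chi(t_i)=t_i(1-t_i)\le\tfrac14. \tag{A.6}
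$$

For $y\ge a_j$, let $\lfloor y\rfloor$ be the largest point of $\mathcal X_j$ not exceeding $y$.

*Step 3: case (C).* By (2.2), $d$ is nonincreasing. Thus $C_{ij}\le0$. Define

$$
G(x):=\mathbb E[\chi(t_i)\,d(\lfloor x_j\rfloor)]\qquad(x_j\ge a_j).
$$

This Borel function takes values in $[0,L\beta_i/4]$ and is nonincreasing in $x_j$. If $y^-<x_j<y^+$, then $\lfloor x_j+\beta_j\rfloor\ge y^+$. Hence (A.6) gives

$$
0\le-C_{ij}(x)\le G(x)-G(x+\beta_je_j).
$$

The same inequalities hold for $x_j\in\mathcal X_j$, where $C_{ij}=0$. In particular, $C_{ij}$ vanishes when $x_j$ is an anchor. Applying (A.1) to each $(\mu^-)_{j,I}$, we obtain

$$
\langle C_{ij},\mu\rangle\le\sum_{I\in\mathcal I_j}\langle-C_{ij},(\mu^-)_{j,I}\rangle\le\frac{L\beta_i}8\,\omega_j(\mu^-,\beta_j).
$$

*Step 4: case (E).* Let $I=(y_0,y_1)\in\mathcal I_j$ have grid spacing $h$. For $y_0\le x_j<y_1+h$, define

$$
G_I(x):=\mathbb E\Big[\chi(t_i)\,\chi\Big(\frac{x_j-y_I}{h}\Big)\,d(y_I)\Big],
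$$

where $y_I$ is the largest point of $\mathcal X_j\cap[y_0,y_1]$ not exceeding $x_j$. Set $G_I=0$ elsewhere. Then $0\le G_I\le L\beta_i/4$.

For $x_j\in I$, a shift by $h$ preserves $(x_j-y_I)/h$ and moves $y_I$ to the next gridpoint. Thus $C_{ij}(x)=G_I(x+he_j)-G_I(x)$. Applying (A.1) and summing over $I$ gives

$$
|\langle C_{ij},\mu\rangle|\le\frac{L\beta_i}8\,\omega_j(\mu,\beta_j).
$$

In both cases, the lemma follows from (A.5). ∎

*The Type-2 PLA.* This interpolant is $\mathbb E\,w(\pi_1(x_1,r),\pi_2(x_2,1-r))$, so Appendix A.1 applies unchanged. Its difference from $Bw$ is $-\gamma(t)\Delta_1\Delta_2g$, where

$$
0\le\gamma(t):=\min\{t_1t_2,(1-t_1)(1-t_2)\}\le\tfrac14.
$$

Now $d$ is deterministic. Step 3 applies with $G=d(\lfloor x_j\rfloor)/4$ and $\mu^+$ in place of $\mu^-$. Step 4 applies with $G_I=\gamma(t)d(y_I)$, where $t_j=(x_j-y_I)/h$. This proves Lemma 3.2 with $\mu^\flat=\mu$. The proofs in A.5–A.7 use no other property of the triangulation.

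### A.5 Proof of Proposition 3.2

Choose $\Phi_j>\beta_j^2/8$. On axis $j$, apply Lemma 3.1 separately on the closure of each $I\in\mathcal I_j$. The pieces agree at the anchors. They therefore define an operator $A_j$ on $C[a_j,b_j]$ with the properties in Lemma 3.1(i). Let $A_j$ act on functions on $T$ through their $j$th variable.

*Step 1: $A_j$ maps $\mathscr U$ into itself.* Normalization is preserved because $A_j$ preserves endpoint values.

Condition (2.1) in direction $j$ says that $u$ and $Lx_j-u$ are nondecreasing in $x_j$. Condition (2.2) for a pair $(i,j)$ says that $u(x)-u(x+se_i)$ is nondecreasing in $x_j$. These conditions are preserved because $A_j$ is linear, fixes affine functions and preserves monotonicity.

Every other instance of (2.1) or (2.2) is a linear inequality between values of $u$ at points with the same $j$th coordinate. It is preserved because $A_j$ preserves nonnegativity and constants.

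Put $u^{(0)}=u$, $u^{(j)}=A_ju^{(j-1)}$ and $w=u^{(m)}$. All these functions lie in $\mathscr U$. The function $w$ is a linear combination of products of univariate hat functions, so $Bw=w$. Moreover, $\Pi w\in\mathscr U_N$, and

$$
\Pi w-u=(\Pi w-Bw)+\sum_j\big(u^{(j)}-u^{(j-1)}\big). \tag{A.7}
$$

*Step 2: the error in direction $j$.* For $I\in\mathcal I_j$, let $H_I$ be obtained by applying the operator $H$ for $\bar I$ to $u^{(j-1)}$ in the $j$th variable. Extend $H_I$ to all $x_j\in\mathbb R$ by its values at the two ends of $I$.

The derivative $\partial_jH_I$ vanishes at those ends. Since $H$ is a bounded operator, $H_I$ and $\partial_jH_I$ are jointly continuous. Lemma 3.1 gives

$$
0\le H_I\le L\Phi_j,\qquad|\partial_jH_I|\le L\sqrt{\Phi_j},
$$

and

$$
E_j:=\langle u^{(j)}-u^{(j-1)},\mu\rangle=\sum_{I\in\mathcal I_j}\int\partial_jH_I\,d\mu_{j,I}.
$$

By dominated convergence and (A.1),

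$$
|E_j|=\lim_{s\downarrow0}\Big|\sum_I\int\frac{H_I(x+se_j)-H_I(x)}s\,d\mu_{j,I}\Big|\le\frac{L\Phi_j}2V_j(\mu). \tag{A.8}
$$

For a bound in terms of the modulus, write

$$
\partial_jH_I(x)=\frac{H_I(x+\beta_je_j)-H_I(x)}{\beta_j}-\frac1{\beta_j}\int_0^{\beta_j}\big[\partial_jH_I(x+se_j)-\partial_jH_I(x)\big]ds.
$$

Applying (A.1) to both terms gives

$$
|E_j|\le L\Big(\frac{\Phi_j}{2\beta_j}+\sqrt{\Phi_j}\Big)\omega_j(\mu,\beta_j). \tag{A.9}
$$

*Step 3: passage to the limit.* Let $\Phi_j\downarrow\beta_j^2/8$ for all $j$. Since $\mathscr U_N$ is compact, a subsequence of the functions $\Pi w$ converges uniformly to some $u_N\in\mathscr U_N$. This choice does not involve $\mu$.

By (A.7), (A.8) and Lemma 3.2, together with $\omega_j(\mu^\flat,\beta_j)\le\beta_jV_j(\mu^\flat)$, we get $\langle u_N-u,\mu\rangle\le\varepsilon_2(\mu)$. Using (A.9) instead gives

$$
\langle u_N-u,\mu\rangle\le L\sum_j\Big(\frac\beta{16}+\frac{\beta_j}{\sqrt8}\Big)\omega_j(\mu,\beta_j)\le\varepsilon_3(\mu),
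$$

because $1/16+1/\sqrt8<1/2$. ∎

### A.6 Proof of Theorem 4.1

Let $u\in\mathcal U$, and put $\bar u:=(1-\theta_k)u+\theta_ku^0\in\mathscr U$. Proposition 3.1 or 3.2 gives $\bar u_N\in\mathscr U_N$ such that

$$
\langle\bar u_N-u,\mu\rangle\le\varepsilon_k(\mu)+\theta_k\langle u^0-u,\mu\rangle\quad\text{for all }\mu. \tag{A.10}
$$

For every $l$,

$$
\langle\bar u_N,\mu_l\rangle\le\langle\bar u,\mu_l\rangle+\varepsilon_k(\mu_l)\le c_l-\theta_k\alpha_l+\varepsilon_k(\mu_l)\le c_l.
$$

Hence $\bar u_N\in\mathcal U_N$. Taking suprema over $\mu\in\mathscr G$ and $u\in\mathcal U$ in (A.10) bounds the deviation of $\mathcal U$ from $\mathcal U_N$. The reverse deviation is zero because $\mathcal U_N\subset\mathcal U$. ∎

### A.7 Proof of Theorem 4.2 and Corollary 4.1

The inclusion $\mathcal U_N\subset\mathcal U$ gives $v\le v_N$ and $\vartheta\le\vartheta_N$. Apply (A.10) with $\mu=\nu_z$ and with $u$ attaining $v(z)$. This gives $v_N(z)\le v(z)+\eta_k(z)$. Taking $z=z_N$ proves (4.1). Furthermore,

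$$
\Lambda({\rm dist}(z_N,Z^*))\le\vartheta-v(z_N)\le\eta_k(z_N),
$$

which proves part (ii) of the theorem.

For the corollary, each $\varepsilon_k$ vanishes on measures concentrated on $\mathcal S$. Hence $\theta_k\le\max_l\varepsilon_k(\mu_l)/\alpha$. Parts (i) and (ii) now follow from (3.3) and (4.1). For part (iii), the hypotheses give $\varepsilon_3\le mCL\beta^{1+s}/2$ on each $\nu_z$ and $\mu_l$. In part (iv), $\theta_2=0$ and $\nu_z^\flat=\nu_z^-=0$, so only the diagonal terms of $\varepsilon_2(\nu_{z_N})$ remain. ∎

### A.8 Proof of Proposition 5.1

The function $u_*(x):=L\sum_j(x_j-\frac12)_+$ belongs to $\mathcal U$. We claim that it is the pointwise least element.

Given $x$, let $J=\{j:x_j>\frac12\}$. For $u\in\mathcal U$, conditions (2.1) and (5.1) give

$$
u(x)\ge u\Big(\sum_{j\in J}x_je_j\Big)\ge\frac{\#J}m-L\sum_{j\in J}(1-x_j)=u_*(x).
$$

Consequently, every $u\in\mathcal U_N$ satisfies $u=\Pi u\ge\Pi u_*$. Also $\Pi u_*\in\mathcal U_N$, since the constraints involve only gridpoints. Thus $\vartheta_N-\vartheta=\langle\Pi u_*-u_*,\nu^s\rangle$.

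On each axis, $1/2$ is the midpoint of a grid interval. Therefore

$$
\Pi u_*(x)-u_*(x)=\frac L4\sum_j\big(\beta_j-|2x_j-1|\big)_+.
$$

The $j$th positive part has expectation $\int_0^{\beta_j}\delta^s\,d\delta=\beta_j^{1+s}/(1+s)$. This proves the error formula.

For $s>0$, each marginal density is symmetric and nonincreasing in $|x_j-\frac12|$. By independence of the coordinates,

$$
\|\tau_{j,\delta}\nu^s-\nu^s\|=2\nu^s(|x_j-\tfrac12|\le\delta/2)=2\min\{\delta,1\}^s.
$$

For $s=0$ and $\delta>0$, the same formula is immediate. In particular, $V_j(\nu^1)=2$. Hence $\varepsilon_1(\nu^0)=L\beta/4$ and $\varepsilon_2(\nu^1)=\frac L8\sum_j\beta_j^2$, which match the error. ∎

### A.9 Proof of Proposition 5.2

For $u\in\mathscr U$, we have $\varphi(0)=0$ and $0\le\varphi'\le1$ almost everywhere. Integration by parts gives

$$
\Gamma_1(u)=\frac12+\int_0^1{\rm sgn}(\tfrac12-y)\varphi'(y)\,dy,\qquad
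\Gamma_2(u)=\frac18+\int_0^1(\tfrac12-y)\varphi'(y)\,dy.
$$

Both are nonnegative, and both vanish if $\varphi(y)=(y-\frac12)_+$ on $[0,1]$. Since $u^0(2e_1)=1$, the slack of $u^0$ is $\alpha$.

Constraint (5.2) forces $\varphi(2)\ge\frac12$. Equality is attained by the function of $x_1$ with slope $1$ on $[\frac12,1]\cup[\frac52,3]$ and slope $0$ elsewhere. Hence $\vartheta=\frac12$.

For $u\in\mathscr U_N$, the slope $\varphi'$ is constant on $(\frac{1-h}2,\frac{1+h}2)$. This interval contributes zero to both integrals. It follows that

$$
\Gamma_k(u)\ge\gamma_k,\qquad\gamma_1:=h/2,\quad\gamma_2:=h^2/8.
$$

Now consider the measure $\mu_1$ of constraint (5.2). For $k=1$, its only mass outside $\mathcal S$ is $2\delta_{e_1/2}$, so $\varepsilon_1(\mu_1)=h/2$. For $k=2$, its only mass outside $\mathcal S$ is length measure on the segment from $0$ to $e_1$. Then $V_1(\mu_1)=2$, $V_j(\mu_1)=0$ for $j>1$, and $V_j(\mu_1^-)=0$ for all $j$. Thus $\varepsilon_2(\mu_1)=h^2/8$.

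In both cases $\theta_k=\gamma_k/\alpha$. By (5.2), every $u\in\mathcal U_N$ satisfies

$$
\varphi(2)\ge\tfrac12+\tfrac12\theta_k.
$$

If $\theta_k>1$, this is impossible because $u\le1$. If $\theta_k\le1$, then $\mathcal U_N\ne\emptyset$ by Theorem 4.1, and the last display gives $\vartheta_N-\vartheta\ge\theta_k/2$. The reward lies in $\mathcal S$, so $\eta_k=0+\theta_k(1-\frac12)$. Theorem 4.2 gives the matching upper bound. ∎

### A.10 Proof of Proposition 5.3

Divide $T$ into $n^m$ cubes $Q$ of side $h=1/n$. Let $\zeta_Q(x)$ be the $\ell_\infty$-distance from $x$ to $\mathbb R^m\setminus Q$. Let $\mu_Q$ be $h^{1-m}$ times Lebesgue measure on $Q$. Then $V_j(\mu_Q)=2$, and

$$
\langle\zeta_Q,\mu_Q\rangle=h^{1-m}\int_0^{h/2}(h-2s)^m\,ds=\frac{h^2}{2(m+1)}.
$$

Since $\dim E<n^m$, there are numbers $\lambda_Q$ with $\sum_Q|\lambda_Q|=1$ such that $\mu:=\sum_Q\lambda_Q\mu_Q$ annihilates $E$. By subadditivity, $\mu\in\mathscr G$. Changing its sign if necessary, assume $\langle\sum_jx_j,\mu\rangle\ge0$. Define

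$$
u(x):=\frac1m\Big(\sum_jx_j+\sum_Q{\rm sgn}(\lambda_Q)\,\zeta_Q(x)\Big).
$$

This function is normalized, and its slopes in each coordinate lie in $[0,2/m]$. Hence $u\in\mathscr U^{\rm mon}$. For every $u'\in E$,

$$
d_{\mathscr G}(u,u')\ge\langle u,\mu\rangle\ge\frac{h^2}{2m(m+1)}.\qquad∎
$$
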